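\documentclass[letterpaper]{llncs}
\usepackage{times,amsmath,amssymb,xspace}
\newcommand{\alldiff}{\mbox{\sc AllDifferent}\xspace}
\newcommand{\alldiffprec}{\mbox{\sc AllDiffPrec}\xspace}
\newcommand{\AD}[1]{\ensuremath{\mbox{\sc AllDiff}(#1)}}
\newcommand{\pf}{\noindent{\bf Proof:\ \ }}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}
\sloppy

\title{The AllDifferent Constraint with Difference Logic:\\ A Dichotomy for Bounds Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine which temporal side constraints can be propagated together with an \alldiff constraint. Let $\Gamma$ be a fixed finite set of relations, of any arity, each defined by a Boolean combination of inequalities $x-y\le c$. Bounds consistency on the conjunction of one \alldiff constraint with any number of $\Gamma$-constraints on its variables can be enforced in polynomial time if every relation of $\Gamma$ is \emph{precedence-like}, and is NP-hard otherwise. A precedence-like relation imposes a partial order and forbids finitely many rigid patterns, where each variable of a pattern is ordered with respect to another variable of that pattern. The degree of the polynomial depends on $\Gamma$. Finally, we show that domain consistency is NP-hard unless every relation of $\Gamma$ is trivial.
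\end{abstract}

\section{Introduction}

A global constraint rarely appears alone in a model. The variables of an \alldiff constraint often denote times, and are then also subject to temporal side constraints (e.g.\ ``this instruction must wait three cycles for that one'', or ``these two exams must not be back to back''). The \alldiff constraint itself has efficient propagators \cite{regin,lopez}, but running them separately from the side constraints loses pruning. It is therefore natural to ask when the whole conjunction can be propagated.

Bessiere, Narodytska, Quimper and Walsh \cite{bnqw} answered this for one side constraint, the precedence $X<Y$. They enforce bounds consistency on the resulting \alldiffprec constraint in polynomial time, and prove that domain consistency is NP-hard. Their algorithm rests on a greedy argument that is specific to precedences. It does not tell us which other side constraints could take their place.

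In this paper, we answer the question for every fixed finite set of side constraints expressible in difference logic, that is, by Boolean combinations of inequalities $x-y\le c$. These are exactly the relations that are first-order definable over the ordered integers. They include minimum and maximum delays, separations, alternative precedences, betweenness, and conditional versions of all of these. There is a single tractable class for bounds consistency, which we call \emph{precedence-like}. Every relation outside it is NP-hard on its own.

The proof has two halves. For hardness, we analyse a minimal relation that is not precedence-like and show that it supports one of five reductions. For tractability, we adapt the method that recently solved three-machine scheduling \cite{openai,jansen}. The resulting polynomial has a large degree, so the algorithm locates the boundary of tractability but is not a practical propagator.

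\section{Formal background}

Each variable has a finite domain of integers. A \emph{support} of a constraint is a satisfying assignment within the domains. A \emph{bound support} is a satisfying assignment in which each variable lies between the least and greatest values of its domain. A constraint is \emph{domain consistent} if every value belongs to a support, \emph{range consistent} if every value belongs to a bound support, and \emph{bounds consistent} if the least and greatest values of each domain belong to bound supports.

A \emph{difference relation} $R$ on a set $K$ of $k$ coordinates is given by a Boolean combination of atoms $x-y\le c$, with $x,y\in K$ and $c\in\mathbb Z$. It has \emph{radius} $\rho\ge1$ if $|c|\le\rho$ in every atom. Since \alldiff is always present, \emph{all tuples in this paper have pairwise distinct entries}, and we identify $R$ with the set of such tuples that satisfy it. We call $R$ \emph{full} if it contains all of them. We write $t-z$ for the tuple $t$ with coordinate $z$ deleted.

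Sort the entries of a tuple and cut the list at each gap greater than $\rho$. The pieces are its \emph{clusters}. A tuple is \emph{compact} if it has one cluster, \emph{split} if it has several, and \emph{spread} if every cluster is a singleton. A compact tuple has diameter less than $k\rho$. We often use the fact that membership in $R$ depends only on the order of the entries and on the differences within clusters. In particular, gaps between clusters can be stretched at will.

\section{Some examples}\label{s:ex}

\subsection{Instruction scheduling}

The issue times on a single-issue processor are all different \cite{vbw}. A latency is a constraint $x+c\le y$. If a result is on a bypass for one cycle and reaches the register file after four, we get
\begin{equation}\label{e:bypass}
y=x+1\ \vee\ y\ge x+4 .
\end{equation}
If an instruction can take at most one of its two operands from a bypass, we get a constraint such as
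\begin{equation}\label{e:port}
x<z\ \wedge\ y<z\ \wedge\ (z\ge x+3\ \vee\ z\ge y+3).
\end{equation}
If either of two instructions can supply an operand, we get $x<z\vee y<z$.

\subsection{Exam time-tabling}

Two exams are not back to back if $|x-y|\ge2$. Now suppose one exam has parts $w,x$ and another has parts $y,z$. We might forbid the four parts from running consecutively in that order, or ask for a break within at least one of the exams:
\begin{align}
&w<x\ \wedge\ y<z\ \wedge\ \neg(x=w+1\ \wedge\ y=x+1\ \wedge\ z=y+1),\label{e:four}\\
&w<x\ \wedge\ y<z\ \wedge\ \neg(x=w+1\ \wedge\ z=y+1).\label{e:break}
\end{align}
As we shall see, \eqref{e:four} is tractable whilst \eqref{e:break} is NP-hard.

\section{\AD{\Gamma}}

Fix a finite set $\Gamma$ of difference relations. An instance of the global constraint \AD{\Gamma} is the conjunction of $\alldiff([X_1,\ldots,X_n])$ with any number of constraints, each applying a relation of $\Gamma$ to distinct variables among the $X_i$. (To allow repeated variables, add to $\Gamma$ the formulas obtained by identifying coordinates.)

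A \emph{hazard} is a condition $x_1-a_1=\cdots=x_r-a_r$ on $r\ge2$ coordinates, where the $a_i$ are distinct integers. Its \emph{width} is $\max_i a_i-\min_i a_i$. It \emph{occurs} in a tuple that satisfies the condition.

\begin{definition}
A relation is \emph{precedence-like} if it is empty, or if there are a strict partial order $\prec$ on its coordinates and a finite set of hazards such that
\begin{enumerate}
\item the relation consists of the tuples that respect $\prec$ and in which none of the hazards occurs, and
\item each coordinate of a hazard is $\prec$-comparable with another coordinate of that hazard.
\end{enumerate}
\end{definition}

\begin{theorem}\label{t:main}
Let $\Gamma$ be a fixed finite set of difference relations. If all of them are precedence-like, then bounds and range consistency on \AD{\Gamma} can be enforced in polynomial time. Otherwise, deciding whether \AD{\Gamma} has a bound support is NP-complete, even with numbers in unary, and enforcing either consistency is NP-hard.
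\end{theorem}

The two halves are Theorems~\ref{t:alg} and~\ref{t:hard} below. We first note two properties of a nonempty precedence-like relation.
\begin{description}
\item[(P1)] It contains every spread tuple that respects $\prec$, since we can stretch the gaps beyond the width of every hazard.
\item[(P2)] If it contains all spread tuples then it is full, since $\prec$ is then empty and there can be no hazards.
\end{description}
Stretching also shows that hazards of width $k\rho$ or more can be dropped from the definition of a relation. This leaves finitely many candidate definitions, so being precedence-like is decidable.

\begin{example}
Latencies with $c\ge0$ and the relations \eqref{e:bypass}, \eqref{e:port} and \eqref{e:four} are precedence-like. The relations $|x-y|\ge2$, $x\le y+1$ and $x<z\vee y<z$ are not, as they imply no precedence but are not full. Nor is \eqref{e:break}. It excludes $(0,1,M,M+1)$ for arbitrarily large $M$, so one of $x=w+1$ and $z=y+1$ would have to be a hazard, yet each is allowed on its own.
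\end{example}

\section{Bounds consistency}\label{s:alg}

Suppose all relations of $\Gamma$ are precedence-like, and let $\ell\ge1$ bound the widths of their hazards. We show that some bound support, if there is any, can be built recursively from pieces whose variable sets lie in a family of polynomial size. This plan comes from \cite{openai}. So do the ideas of walking to a separator, splitting at a centre, and protecting a boundary by an exchange invariant. Here the separators are windows of two widths, which lets us handle domains and hazards, and we carry one set at each boundary in place of a list of sets. We give the argument in full.

\subsection{Preprocessing}

We replace each domain by the interval between its bounds, and each side constraint by its precedences and hazards. Let $\prec$ be the transitive closure of all the precedences. We fail if it has a cycle or if an empty relation is used.

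Suppose $b<b'$ are consecutive in the sorted list of all bounds and $b'-b>(n+1)(\ell+1)$. Strictly between them we keep only the values $b+j(\ell+1)$, $1\le j\le n$. Any solution can move its variables in this gap to these values, in the same order, without creating a hazard. This leaves $N=O(n^2\ell)$ values. We fail if $N<n$, and otherwise add $N-n$ unconstrained variables.

Number the remaining values $1,\ldots,N$ in increasing order and call them \emph{positions}. Each variable $x$ has an interval $[lo(x),hi(x)]$ of positions. A solution is now a bijection from variables to positions, which we call an \emph{arrangement}. The positions in an occurrence of a hazard differ by at most $\ell$. We name the variables $1,\ldots,N$ along a linear extension of $\prec$. A \emph{down-set} is closed under predecessors and an \emph{up-set} under successors, so each set of variables $[1,h]$ is a down-set. Every statement below has a mirror image, obtained by reversing the positions, the names and $\prec$.

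\subsection{Anchors}

Fix an arrangement. For integers $p$ and $w\ge0$, let $S_w(p)$ be the up-set generated by the variables at positions in $[p-w,p+w]$ and the variables with $lo(x)\ge p-w$. Let $P_w(p)$ be the down-set generated by the variables at these positions and those with $hi(x)\le p+w$. We write $S(p)=S_{2\ell}(p)$ and $P(p)=P_{2\ell}(p)$, and call $[p-2\ell,p+2\ell]$ the \emph{window} at $p$. Both $S(p)$ and $P(p)$ contain all variables in the window. No variable of $S(p)$ lies before the window, and no variable of $P(p)$ lies after it. Also $S_\ell(p)\subseteq S(p)$ and $P_\ell(p)\subseteq P(p)$.

A down-set is \emph{anchored} at $p$ if all its variables after $p$ are in $S_\ell(p)$. An up-set is anchored at $p$ if all its variables before $p$ are in $P_\ell(p)$. Two variables \emph{can be swapped} if exchanging their positions gives an arrangement.

\begin{lemma}\label{l:step}
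Let the down-set $L$ be anchored at $q$. Let $x\notin P(q)$ be at position $p<q$ and have no successor before $q$. If $x$ cannot be swapped with a later variable of $L$, then $L$ is anchored at $p$.
\end{lemma}
\pf
Suppose not. Let $y$ be the earliest variable of $L\setminus S_\ell(p)$ after $p$, and let $p'$ be its position. Then $p'>p+\ell$ and $lo(y)<p-\ell$. The predecessors of $y$ are also in $L\setminus S_\ell(p)$, so by the choice of $y$ they lie before $p-\ell$. Hence none of them is in $S_\ell(q)$. If $p'>q+\ell$ then $y$ is not a generator of $S_\ell(q)$ either, which contradicts that $L$ is anchored at $q$. So $p'\le q+\ell$.

As $x\notin P(q)$, we have $hi(x)>q+2\ell$, and all successors of $x$ lie after $q+2\ell$. Exchanging $x$ and $y$ thus respects the domains and the precedences. It also leaves each of $x,y$ more than $\ell$ positions from every variable comparable with it. A new occurrence of a hazard would involve $x$ or $y$ together with a comparable variable, so there is none. Thus $x$ and $y$ can be swapped, a contradiction.
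\eop

The \emph{zone} $(a,b)$ consists of the positions $p$ with $a+2\ell<p<b-2\ell$. We write $W$ for its set of variables. A \emph{rearrangement} of an interval of positions is an arrangement that agrees with the current one outside the interval. Rearranging a zone does not change the sets $S_w,P_w$ at $a$ and $b$ for $w\le2\ell$.

\begin{lemma}\label{l:cut}
Let the down-set $L$ be anchored at $b$, and suppose no variable of $W\setminus L$ can be swapped with a later variable of $L$. Among $b$ and the positions of the zone $(a,b)$, let $c$ be the least at which $L$ is anchored. Then every variable of $W\setminus L$ before $c$ is in $P(c)$.
\end{lemma}
\pf
Otherwise let $x$ be the last exception. A successor of $x$ is in neither $L$ nor $P(c)$. If it lay before $c$, it would lie before the window at $c$, hence in $W$, and would be a later exception. So Lemma~\ref{l:step} anchors $L$ at the position of $x$, contrary to the choice of $c$.
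\eop

\subsection{Describing zones}

To describe the variables of a zone, we keep one of two kinds of information at each end. A \emph{left wall} is an up-set that contains $W$ and no variable before the zone. A \emph{right wall} is a down-set that contains $W$ and no variable after the zone. A \emph{right guard} with threshold $h$ is a down-set $L\subseteq[1,h]$ such that
\begin{description}
\item[(G1)] $L$ is anchored at $b$;
\item[(G2)] $W\cap[1,h]\subseteq L$ and $W\setminus[1,h]\subseteq P(b)$;
\item[(G3)] in no rearrangement of the zone can a variable of $W$ be swapped with a variable of $L$ that has a smaller name and lies after the zone.
\end{description}
A \emph{left guard} with threshold $h$ is the mirror image. It is an up-set $H\subseteq[h+1,N]$ anchored at $a$, with $W\setminus[1,h]\subseteq H$ and $W\cap[1,h]\subseteq S(a)$, such that in no rearrangement can a variable of $W$ be swapped with a variable of $H$ that has a larger name and lies before the zone. Walls and guards remain so when the zone is rearranged. They also serve for any subzone that shares the relevant end.

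The \emph{basic sets} are the sets $[1,h]$, the up-sets generated by at most $4\ell+1$ variables together with some $\{x\mid lo(x)\ge s\}$, and the down-sets generated by at most $4\ell+1$ variables together with some $\{x\mid hi(x)\le s\}$. They include $S(p)$ and $P(p)$ for every arrangement. A set has \emph{cost} $j$ if it is a Boolean combination of at most $j$ basic sets. Let $\mathcal F$ be the family of sets of cost 17. It can be listed in $N^{O(\ell)}$ time.

A zone is \emph{controlled} if it has a wall at one end and a guard at the other, or two guards with the same threshold. We require that a wall has cost 5, and that a guard is the intersection of $[1,h]$ or its complement with a set of cost 6. The variable set of a controlled zone is in $\mathcal F$. Indeed, a left wall $A$ and a right guard $L$ give
\[ W=\bigl(A\cap(L\cup P(b))\bigr)\setminus S(b), \]
whilst two guards $H$ and $L$ give
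\[ W=\bigl((L\cap S(a))\cup(H\cap P(b))\bigr)\setminus\bigl(P(a)\cup S(b)\bigr). \]
In both cases $W$ lies in the right hand side by (G2) and its mirror image. Conversely, a variable of $L\cup P(b)$ after the zone is in $S(b)$, and a variable of $H\cup S(a)$ before the zone is in $P(a)$.

An interval of positions is \emph{parsable} if it is empty, or if its variable set is in $\mathcal F$ and it consists of a parsable interval, then between $1$ and $4\ell+1$ positions, then another parsable interval.

\begin{lemma}\label{l:parse}
Every controlled zone has a rearrangement in which it is parsable.
\end{lemma}
\pf
We use induction on $|W|$, treating zones with a wall first. Let $W\neq\emptyset$. It suffices to find a rearrangement and a position $c$ of the zone such that $(a,c)$ and $(c,b)$ are controlled or empty. Induction then rearranges each of them. The two rearrangements can be made together, since precedences between the subzones are unaffected and no occurrence of a hazard can meet both.

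\noindent{\bf Case 1.} There is a left wall $A$ and a right guard $L$ with threshold $h$. (The mirror case is the same.) Take the rearrangement whose sequence of names, read from right to left, is lexicographically largest. It has the following property.
\begin{quote}
$(*)$ After any rearrangement of an initial part of the zone, no variable of that part can be swapped with a variable $y\in L$ that has a smaller name and lies after the part.
\end{quote}
This holds by (G3) if $y$ is after the zone, and by maximality otherwise.

Let $h'$ be the largest variable of $W\setminus P(b)$, or $0$ if there is none. By (G2), $h'\le h$. Put $L'=L\cap[1,h']$, so that $W\setminus L'=W\setminus[1,h']$. The set $L'$ is anchored at $b$, and we claim it is anchored somewhere in the zone. This is trivial if $h'=0$. Otherwise, a successor of $h'$ before $b$ would be a larger variable of $W\setminus P(b)$. So Lemma~\ref{l:step} applies with $x=h'$ and $q=b$, by $(*)$. By $(*)$ again, Lemma~\ref{l:cut} now gives a position $c$ of the zone at which $L'$ is anchored, and such that the variables of $W\setminus[1,h']$ before $c$ are in $P(c)$.

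The zone $(a,c)$ has the left wall $A$ and the right guard $L'$ with threshold $h'$, where (G3) follows from $(*)$. The zone $(c,b)$ also has the right guard $L'$ with threshold $h'$, by the choice of $h'$. For its left guard we take
\[ H'=(A\setminus P(c))\setminus[1,h']. \]
This up-set contains the variables of $(c,b)$ that are greater than $h'$. The other variables of $(c,b)$ are in $L'$ and hence in $S(c)$. Finally, $H'$ has no variable in the window at $c$. It has none before $c$ either, as such a variable would be in $W\setminus[1,h']$ and thus in $P(c)$. So the remaining two conditions are vacuous.

\noindent{\bf Case 2.} There are two guards. As they share a threshold, $W\subseteq S(a)\cup P(b)$. The down-set
\[ C=P(b)\setminus(S(a)\cup S(b)) \]
therefore satisfies $W\cap C=W\setminus S(a)$. It has no variable after the zone, so it is anchored at $b$. Take a rearrangement that minimizes the sum of the positions of $W\cap C$. Then Lemma~\ref{l:cut} applies to $C$ and gives $c$. Put
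\[ A=(S(a)\cup S(c))\setminus(P(a)\cup P(c)),\qquad B=(C\cup P(c))\setminus S(c). \]
The down-set $B$ contains the variables of $(a,c)$ by Lemma~\ref{l:cut}. It contains no later variable because $C$ is anchored at $c$. So $B$ is a right wall for $(a,c)$, which also inherits the left guard. If $c=b$, we are back in Case 1.

Otherwise, each variable of $(c,b)$ is in $S(a)$ or in $C$, and in the latter case it is in $S(c)$. So the up-set $A$ contains them all. It has no variable in the window at $c$. A variable of $A$ before this window would be in $S(a)\setminus P(a)$, hence in $W\setminus C$, and hence in $P(c)$, which is impossible. So $A$ is a left wall for $(c,b)$, which also inherits the right guard.

In both cases, the new walls and guards meet the cost bounds.
\eop

Note that the walls built in Case 2 do not mention the guards. This is why descriptions do not grow with the depth of the recursion.

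\begin{theorem}\label{t:alg}
If all relations of $\Gamma$ are precedence-like, we can find a bound support of \AD{\Gamma}, or show that there is none, in $N^{O(\ell)}$ time after polynomial preprocessing. Bounds and range consistency can thus be enforced in polynomial time.
\end{theorem}
\pf
The zone $(-2\ell,N+2\ell+1)$ contains all positions. In any arrangement it is controlled, with $[1,N]$ as both left wall and right guard. By Lemma~\ref{l:parse}, if there is an arrangement then there is a parsable one.

A \emph{segment} assigns distinct variables to an interval of positions, respects their domains and the order $\prec$ among them, and has no occurrence of a hazard. Its \emph{signature} consists of its interval, its variable set, and its first $\ell$ and last $\ell$ variables in order. Whether a concatenation of segments is a segment, and its signature if so, depend only on the signatures of the parts.

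We build a table of segments by increasing length, starting from the empty ones. We try to join every two stored segments through every sequence of $1$ to $4\ell+1$ variables. We store the result if it is a segment, its variable set is in $\mathcal F$, and its signature is new. There are $N^{O(\ell)}$ such signatures. By induction, the table contains the signature of every parsable interval of every arrangement. So it contains a segment of length $N$ iff there is an arrangement.

To test a value, we fix its variable to it and run this algorithm. Deleting unsupported bounds (or values) until none remain enforces bounds (or range) consistency.
\eop

\section{Intractable side constraints}\label{s:hard}

Call a relation $R$ \emph{hard} if it is NP-hard to decide whether \AD{\{R\}} has a solution when the domains are intervals written in unary. Membership in NP is clear. Reflecting all tuples, $t\mapsto-t$, preserves both being hard and being precedence-like.

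In each reduction we specify a set of \emph{open} values in a range of polynomial length. We close every other value of the range by fixing a new variable to it. These fixed variables also serve as \emph{constants} in constraints. The remaining variables can only take open values, and range over all of them unless we say otherwise. Throughout, $R$ has arity $k\ge2$ and radius $\rho$.

\subsection{Three sources of hardness}

The first source is a relation that can tie variables into rigid blocks.

\begin{lemma}\label{l:block}
$R$ is hard in each of the following cases.
\begin{enumerate}
\item[(a)] $R$ is nonempty and all its tuples are compact.
\item[(b)] $R$ contains a spread tuple, and there are coordinates $u,v$ with $t_u<t_v$ in every split tuple of $R$ but $t_v<t_u$ in some tuple of $R$.
\end{enumerate}
\end{lemma}
\pf
In case (a), take $t\in R$ with least entry $0$ and greatest entry $p$, and let $T$ be the set of integers congruent modulo $p$ to an entry of $t$. In case (b), let $p=1$ and $T=\mathbb Z$. A \emph{block of length $s$} has a variable $Y_i$ for each $i\in T\cap[0,sp)$, and all the $R$-constraints that the assignment $Y_i=i$ satisfies. We claim there is a constant $e$ with the following property. For large $s$, in every solution of the block, all but $e$ variables lie in an interval whose length is $k\rho$ times the number of variables.

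In case (a), consecutive translates $t+jp$, $0\le j\le s-2$, share an index, and together they cover all but fewer than $k$ indices. Each takes a compact tuple of values, so the claim follows.

In case (b), every tuple of $R$ has $t_u\le t_v+k\rho$. Let $\delta=t_u-t_v>0$ for one exceptional tuple, which is compact, and let $e_0=k(\rho+1)$. Call an index \emph{inner} if it is at least $e_0$ from both ends of the block. Suppose $i,j$ are inner, and $j=i-\delta$ or $j\ge i+e_0$. Then the exceptional tuple or a spread tuple gives a constraint with $Y_i$ in coordinate $u$ and $Y_j$ in coordinate $v$. Hence $Y_i\le Y_j+k\rho$. These steps lead from any inner index to any other: descend to one of the first $\delta$ inner indices, jump to a suitable one of the last $\delta$, and descend again. This proves the claim.

We reduce from bin packing with sizes $a_1,\ldots,a_m$ and capacity $B$ in unary \cite{gj}. Let $g=|T\cap[0,p)|$, and take $M>me$ large enough for the claim. Item $j$ becomes a block of length $Ma_j$. Each bin becomes a translate of $T\cap[0,MBp)$, and these are the open values. The gaps between bins exceed $k\rho$ times the total number of block variables. A packing gives a solution by translating the blocks. Conversely, a solution puts all but $e$ variables of each block into one bin. The items so assigned to a bin satisfy $\sum_j(gMa_j-e)\le gMB$, and hence $\sum_j a_j\le B$.
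\eop

The second source is a local conflict between unordered variables.

\begin{lemma}\label{l:ham}
If $R$ contains all split tuples but is not full, then $R$ is hard.
\end{lemma}
\pf
The excluded tuples are compact. Take one, $t$, of the largest diameter $\delta$, with least entry $t_x=0$ and greatest entry $t_z=\delta$. Given a graph on $m$ vertices, open the values $\delta,2\delta,\ldots,m\delta$ and create a variable for each vertex. For each ordered pair $Y,Y'$ of distinct non-adjacent vertices and each $1\le j<m$, post $R$ with $Y$ in coordinate $x$, $Y'$ in coordinate $z$, and the constant $t_i+j\delta$ in every other coordinate $i$. These constraints all hold if $|Y-Y'|\ge2\delta$, and one fails if $Y'=Y+\delta$. The solutions are thus the Hamiltonian paths.
\eop

Suppose next that $R$ contains some but not all spread tuples. Then there are two orders of the coordinates, one allowed for spread tuples and one not, that differ by transposing two neighbours. Fix the coordinates before this pair to spread constants far below all open values, and those after it to spread constants far above. We obtain a binary constraint $X\lhd Y$ that holds if $Y>X+\rho$ and fails if $Y<X-\rho$.

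The third source is a choice between two deadlines. A \emph{choice gadget} is a finite system of $R$-constraints, with an integer $w$ and two sets of variables $\mathcal Z_1,\mathcal Z_2$. Its constants lie in $[0,w]$. Some other values of $[0,w]$ are open, as are all values above $w$. Each domain is a subinterval of $[0,w]$ or is $[0,\infty)$. Its solutions, with all variables different, must satisfy two conditions.
\begin{description}
\item[(C1)] In every solution, some variable of $\mathcal Z_1\cup\mathcal Z_2$ is at most $w$.
\item[(C2)] For $i=1,2$, there is a solution in which all of $\mathcal Z_i$ is above $w$, and each variable above $w$ is more than $\rho$ from all other variables and constants of the constraints.
\end{description}

\begin{lemma}\label{l:choice}
If $R$ contains some but not all spread tuples and has a choice gadget, then $R$ is hard.
\end{lemma}
\pf
We ask whether a graph $(V,E)$ has a vertex cover of size at most $h$. Take a translated copy of the gadget for each edge. Let $M$ exceed the total number of their variables plus the total number of values in their intervals $[0,w]$. From left to right, we lay out $hM$ \emph{early} values, the gadgets, $|V|M$ \emph{late} values and $M$ \emph{spare} values. Each of these values and gadgets is more than $\rho$ from the next. Unbounded domains end at the last spare value. Each vertex gets $M$ variables. For an edge $v_1v_2$ and $i=1,2$, we post $Y\lhd Z$ for every variable $Y$ of $v_i$ and every $Z$ in the set $\mathcal Z_i$ of that edge.

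Given a cover, we give early values to the variables of its vertices, and late values to those of the other vertices. For each edge we choose $i$ with $v_{3-i}$ in the cover, and use solution $i$ of (C2). Its variables above $w$ move to unused spare values in the same order. All constraints then hold.

Conversely, take a solution. By (C1), each edge has an end whose $M$ variables all lie before the late values. There are fewer than $(h+1)M$ open values there, so at most $h$ vertices have this property.
\eop

\subsection{Minimal relations}

Let $s$ be a tuple on a nonempty proper subset of the coordinates. The \emph{left limit} of $R$ at $s$ consists of the tuples $t$ on the other coordinates such that $(s-M,t)\in R$ for all large $M$. The \emph{right limit} uses $s+M$. Limits are difference relations of radius $\rho$. If a limit is hard then so is $R$, since constants far from all domains can play the part of $s$. We write $R_x$ for the left limit at the single coordinate $x$, and $R^z$ for the right limit at the single coordinate $z$.

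\begin{theorem}\label{t:hard}
Every difference relation that is not precedence-like is hard.
\end{theorem}
\pf
Unary relations are empty or full. By induction on the arity, we may thus assume that $k\ge2$ and that all limits of $R$ are precedence-like. Each of Steps 1--5 shows that $R$ is hard or has some further property, which we then assume.

\medskip\noindent{\bf Step 1.} \emph{If a split tuple is in $R$, so are the spread tuples with the same order.}

Cut the tuple at a gap between clusters, into a left part $s$ and a right part $s'$. The left limit at $s$ contains $s'$, so by (P1) we can spread $s'$. The right limit at the result contains $s$, so we can spread $s$ too.

\medskip\noindent{\bf Step 2.} \emph{$R$ contains some but not all spread tuples. Moreover, if $u\prec v$ means that $t_u<t_v$ in all spread tuples of $R$, then every tuple of $R$ respects $\prec$.}

$R$ is nonempty. If it has no spread tuple, Step 1 and Lemma~\ref{l:block}(a) apply. Suppose it has all spread tuples, and cut any split tuple into $(s,s')$ as above. By (P2), the right limit at any spread tuple on the coordinates of $s'$ is full, so it contains $s$. The left limit at $s$ therefore contains all spread tuples, and is full as well. So $R$ contains all split tuples, and Lemma~\ref{l:ham} applies. Finally, split tuples of $R$ respect $\prec$ by Step 1. If a compact one does not, Lemma~\ref{l:block}(b) applies.

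The constraint $\lhd$ and Lemma~\ref{l:choice} are available from now on. By reflection, it is enough to prove one half of each of Steps 3--5.

\medskip\noindent{\bf Step 3.} \emph{$R_x$ is nonempty for each $\prec$-minimal $x$, and $R^z$ for each $\prec$-maximal $z$.}

Suppose $x$ is minimal and $R_x$ is empty. Let $A(t)$ be the set of coordinates whose entries in $t$ are below $t_x$. Choose a spread $t\in R$ with $A(t)$ minimal under inclusion. As $R_x$ is empty, there is some $u\in A(t)$. As $u\not\prec x$, there is a spread $t'\in R$ with $u\notin A(t')$.

Our gadget is a single $R$-constraint, with the constant $w-\rho$ in coordinate $x$ and variables of domain $[0,\infty)$ elsewhere. In $[0,w]$ we open $k$ values below $w-2\rho$, more than $\rho$ apart. Let $\mathcal Z_1$ and $\mathcal Z_2$ be the coordinates above $x$ in $t$ and in $t'$ respectively. These two tuples give (C2). A solution $s$ violating (C1) would be split, because $u\in\mathcal Z_2$, and would have $A(s)\subseteq A(t)\cap A(t')\subsetneq A(t)$. By Step 1, this contradicts the choice of $t$. So we have a choice gadget.

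\medskip\noindent{\bf Step 4.} \emph{The partial order of each limit in Step 3 is contained in $\prec$.}

Suppose $z$ is maximal and $u$ precedes $v$ in the order of $R^z$, but $u\not\prec v$. Take a spread $t\in R$ with $t_v<t_u$. By (P1) there is also a spread $t'\in R$ in which $z$ is last, and it has $t'_u<t'_v$.

Our gadget has two $R$-constraints that share exactly two variables $X,Y$. These are in coordinates $(u,v)$ of the first constraint and $(v,u)$ of the second. Let $Z_i$ be the variable in coordinate $z$ of constraint $i$, and $\mathcal Z_i=\{Z_i\}$. The $Z_i$ have domain $[0,\infty)$ and the other variables have domain $[0,w]$. In $[0,w]$ we open $2k$ values, at most $w-\rho$ and more than $\rho$ apart.

If $Z_i>w$, the other entries of constraint $i$ form a tuple of $R^z$. This cannot happen for both constraints, as it would give $X<Y$ and $Y<X$. So (C1) holds. For (C2), order the variables of constraint $i$ as in $t'$, and those of the other constraint as in $t$. These orders agree on $X,Y$, so they extend to one linear order in which $Z_i$ is last. Put $Z_i$ above $w$ and the other variables on the open values of $[0,w]$ in this order.

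\medskip\noindent{\bf Step 5.} \emph{If $t\in R$, then $t-z\in R^z$ for each maximal $z$, and $t-x\in R_x$ for each minimal $x$.}

Suppose $t\in R$ and $t-z\notin R^z$. By Steps 2 and 4, $t-z$ respects the order of $R^z$, so a hazard of $R^z$ occurs in it. Choose one of least width, and let $\alpha<\beta$ be its extreme entries.

Assume first that $t_z>\alpha$. Let $y$ be the coordinate with $t_y=\alpha$. Divide the coordinates other than $z$ into sets $A$, $C$ and $B$, according to whether their entries are at most $\alpha$, in $(\alpha,\beta]$, or above $\beta$. Form $t'$ from $t$ as follows. Keep the entries of $C$. Spread those of $A$ widely, far below all entries of $t$, and those of $B$ widely, far above, keeping their order. Then put $z$ far above everything. A hazard occurring in $t'-z$ would lie within $C$, so it would occur in $t-z$ and have smaller width. Hence $t'\in R$.

Our gadget has two $R$-constraints. Both have the entries of $t$ as constants in the coordinates of $C$, and they share nothing else. We open the entries of $t$ outside $C$ and the entries of $t'$ on $A\cup B$. Translate so that the least of these is $0$, and let $w$ exceed the largest of these values and the constants by $\rho$. The two variables in coordinate $y$ have domain $[0,\alpha]$. The other variables in $A$ have domain $[0,\alpha-1]$, and those in $B$ have domain $[\beta+1,w]$. The variable $Z_i$ in coordinate $z$ of constraint $i$ has domain $[0,\infty)$, and $\mathcal Z_i=\{Z_i\}$.

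Using $t'$ for constraint $i$ and $t$ for the other gives (C2). For (C1), note that $[0,\alpha]$ is a Hall interval: it has exactly $2|A|$ open values, and $2|A|$ variables are confined to them. So one of the two variables in coordinate $y$ takes $\alpha$. The chosen hazard then occurs in its constraint, whose variable $Z_i$ therefore cannot exceed $w$.

If instead $t_z<\alpha$, we use the other end of the hazard. Let $t_y=\beta$, and let $A$, $C$, $B$ hold the coordinates other than $z$ with entries below $\alpha$, in $[\alpha,\beta)$, and at least $\beta$. The domains are $[\beta,w]$ for $y$, $[\beta+1,w]$ for the rest of $B$, and $[0,\alpha-1]$ for $A$. Now $[\beta,w]$ is the Hall interval, and the argument is unchanged.

\medskip\noindent{\bf Step 6.} \emph{$R$ is hard.}

Let $R^*$ consist of the tuples that respect $\prec$ and satisfy the conclusion of Step 5. Then $R\subseteq R^*$. By Steps 3 and 4, $R^*$ is precedence-like, with order $\prec$ and the hazards of all these limits. So $R^*\setminus R$ is nonempty.

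\noindent{\bf Case 1.} There is a split $t\in R^*\setminus R$. Let $x$ and $z$ hold its least and greatest entries. They are $\prec$-minimal and $\prec$-maximal respectively. Lowering $t_x$ by more than $\rho$ gives a tuple of $R$, since $t-x\in R_x$. Similarly, so does raising $t_z$ by more than $\rho$. So does doing both, since in $R_x$ moving the greatest entry far up keeps the order and creates no hazard. Let
\[ I=\{t_x-(\rho+1),\ t_x\},\qquad J=\{t_z,\ t_z+(\rho+1),\ t_z+2(\rho+1)\}. \]
With $x\in I$, $z\in J$ and the other entries fixed, $R$ fails exactly when $x=t_x$ and $z=t_z$. Cut $t$ at a gap between clusters. The same is true however far apart we move the two parts.

We reduce from 3-SAT, following the pattern of the reduction in \cite{bnqw}. For each propositional variable we lay out a translate of the left part, with its copy of $I$ open and its other entries as constants. Two variables, one for each literal, are confined to these two values. The literal whose variable takes the copy of $t_x$ is false. Further right, for each clause we lay out a translate of the right part, with its copy of $J$ open. Three variables, one for each literal of the clause, are confined to these three values. The one that takes the copy of $t_z$ selects its literal. All translates are far apart. For each occurrence of a literal in a clause, we post $R$ on the two corresponding variables and the constants of their two translates. This says that a selected literal is not false. So there is a solution iff the formula is satisfiable.

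\noindent{\bf Case 2.} All tuples of $R^*\setminus R$ are compact. Up to translation there are finitely many. If every coordinate were comparable with another, we could add each of them to $R^*$ as a hazard on all $k$ coordinates, and $R$ would be precedence-like. So some coordinate $z$ is both minimal and maximal.

Take $t\in R^*\setminus R$. As $t-z$ is in both $R_z$ and $R^z$, moving $t_z$ more than $\rho$ below or above all other entries gives a tuple of $R$. Open only multiples of $k\rho+1$. Translate $t$ so that $t_z$ is an open value $v$, take its other entries as constants, and put a variable $X$ in coordinate $z$. On open values this constraint says exactly $X\ne v$, and $X\lhd Y$ says exactly $X<Y$. After replacing values by their ranks and scaling, we can therefore express \alldiffprec with arbitrary domains. Deciding whether that constraint has a support is NP-hard \cite{bnqw}.
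\eop

With interval domains, enforcing bounds or range consistency empties a domain iff there is no solution. This completes the proof of Theorem~\ref{t:main}.

\section{Domain consistency}

For domain consistency, the intractability of \alldiffprec extends to every nontrivial side constraint.

\begin{theorem}
Let $\Gamma$ be a fixed finite set of difference relations. Enforcing domain consistency on \AD{\Gamma} is polynomial if each of them is empty or full, and NP-hard otherwise.
\end{theorem}
\pf
In the first case, we either fail or use R\'egin's algorithm \cite{regin}. Suppose $R\in\Gamma$ is neither empty nor full. If it is not precedence-like, Theorem~\ref{t:hard} applies. Otherwise, by (P1) and (P2), it contains some but not all spread tuples. On multiples of $\rho+1$, the constraint $\lhd$ is then exactly $<$, so we can again express \alldiffprec with arbitrary domains.
\eop

\section{Other related work}

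Conjunctions involving \alldiff have mostly been studied one at a time. Besides precedences \cite{bnqw}, bounds consistency is polynomial for \alldiff with a second \alldiff \cite{two}, and with an upper bound on the sum of the variables \cite{sum}. With arbitrary domains, \alldiffprec is an order preserving matching problem, for which see also \cite{mpl}.

Bodirsky and K\'ara classified the constraint languages definable over the ordered rationals \cite{bk}, and Bodirsky, Martin and Mottet those over the ordered integers \cite{bmm}. These results have no variable domains and no global \alldiff. Adding intervals and disequalities to the language does not capture our problem, since these alone express graph colouring. Bulatov and Marx classified languages under a global cardinality constraint \cite{bm}, but over a fixed finite set of values.

Some individual cases of Theorem~\ref{t:main} are known in scheduling. Delays of at most one idle cycle are tractable \cite{bg}, also with release times and deadlines \cite{lpp}. Hardness results are known for maximum delays \cite{ggjk} and for alternative precedences \cite{gl}. Bodlaender and Mallem \cite{bodm} list as open the complexity of unit jobs on one machine with a constant minimum delay of three or more. This problem lies in our tractable class. They also report that it is XNLP-hard when parameterized by the delay, so we should expect the exponent in Theorem~\ref{t:alg} to grow with $\ell$.

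The closest work to Section~\ref{s:alg} is OpenAI's polynomial algorithm for unit jobs with plain precedences on three machines \cite{openai}, which Jansen extended to any fixed number of machines \cite{jansen}. It builds in turn on the decompositions of Dolev and Warmuth \cite{dw} and of Nederlof, Swennenhuis and W\k{e}grzycki \cite{nsw}.

\section{Conclusions}

We have classified all fixed finite sets of difference relations by the cost of propagating them together with \alldiff. Bounds and range consistency are polynomial for precedence-like relations and NP-hard for all others. Domain consistency is NP-hard in every nontrivial case. Several questions remain. One is which precedence-like relations admit propagators as fast as that for \alldiffprec. Another is whether the dichotomy extends to side constraints with sums or congruences, where our analysis by clusters no longer applies.

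\end{document}
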